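# Myopic Coding with One Codebook: A Short Proof of the $k$-Hop Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short proof of Ong and Motani's achievable rate for $k$-hop myopic decode-forward on the memoryless multiple-relay channel. One codebook serves every block, and each node decodes by maximizing one likelihood ratio. The error analysis uses the chain rule, the weak law of large numbers and Markov's inequality. It needs neither typical sets nor independence between blocks, because reusing the codebook affects at most $2k-2$ wrong candidates in each decision. We give the proof for finite alphabets and every $k$. We then extend it to standard Borel alphabets and to power constraints, which covers Gaussian channels.

## I. INTRODUCTION

A wireless transmission is heard by many nodes, and relays can exploit this by sending the same data together. Coordinating all the relays of a large network is costly, however. Ong and Motani [1] therefore introduced *myopic coding*, in which a node sends only to the next $k$ nodes and decodes each message from $k$ received blocks. Their main theorem [1, Theorem 2] gives a rate achievable under this restriction. Our aim is to prove that theorem with as little machinery as possible.

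### A. Decode-Forward for the Multiple-Relay Channel

Decode-forward goes back to Cover and El Gamal [2], and sliding-window decoding to Carleial [3]. Xie and Kumar [4] combined them for many relays. In that approach, several independent codebooks are used in rotation, so that the blocks in a decoding window are independent. A candidate message must pass a joint typicality test in each block. The chance that a wrong candidate passes each test is estimated, and the estimates are multiplied.

The work on myopic coding follows the same route. In [1], a two-hop scheme with one codebook and two intersected typicality lists is outlined, and the $k$-hop theorem is stated without proof. In [5], a second, independent codebook is added for alternate blocks of the two-hop scheme. The proofs are left to the long version [6], which works with typical sequences.

We keep the transmission schedule of [1] and borrow three other ideas. Bounding errors by a likelihood ratio threshold is due to Shannon [7]; Fong and Tan [8] used it with a sliding window on the Gaussian degraded single-relay channel. Reading the staggered transmissions of a message as one codeword comes from diagonal layering [9] and sliding-window superposition coding [10]. Comparing the network with a genie-aided copy is standard in successive decoding; see, e.g., [11].

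### B. What the Proof Removes

Our observation is that the blocks need not be independent. For the true message, the law of large numbers applies to each block separately. For a wrong message, it is enough that its codewords were not sent during the window. This fails for at most $2k-2$ wrong messages, and a crude bound disposes of so few.

The rotating codebooks can thus be dropped. The $k$ lists become one score, and the estimates for typical sets are replaced by the fact that a likelihood ratio has mean one.

### C. Contributions

After setting up the model in Section II, we illustrate the idea for two hops in Section III. Section IV contains the whole proof for finite alphabets. It gives [1, Theorem 2], and hence its two-hop case [1, Theorem 1], with a single codebook. Section V treats general alphabets and power constraints.

## II. SYSTEM MODEL

Node 1 is the source, node $T$ is the destination, and nodes $2,\dots,T-1$ are relays. The channel $p^*(y_2,\dots,y_T|x_1,\dots,x_{T-1})$ is memoryless. We realize its outputs as a function of its inputs and of noise drawn independently at each use. Alphabets are finite until Section V, and logarithms are to base 2. Bold letters denote words of length $n$, and $p$ applied to words means the product over their letters.

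The source has independent messages $w_1,\dots,w_B$, each uniform on $[M]=\{1,\dots,M\}$. They are sent in $B+T-2$ blocks of $n$ channel uses. For $m\notin\{1,\dots,B\}$ we set $w_m=1$, known to all nodes. A *$k$-hop myopic code* obeys two rules.

1) Node $t\ge2$ decides on $w_m$ at the end of block $m+t-2$. It uses only its last $k$ received blocks and its earlier decisions.
2) In block $b$, the input of node $t\le T-1$ depends only on its values for $w_{b-t+1},\dots,w_{b-t-k+2}$.

The messages in the second rule are already available to node $t$. They are the ones that the $k$ nodes in front of it decide on at the end of block $b$.

An error occurs if any decision at any node is wrong. A rate $R$ is *achievable* if, for every $\epsilon>0$, some such code has error probability at most $\epsilon$ and
$$\frac{B\log M}{n(B+T-2)}\ge R-\epsilon .$$

As in [1], we consider distributions of the form
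$$\prod_{i=1}^{T-1}p(u_i)\ \prod_{t=1}^{T-1}p(x_t|u_t,\dots,u_{t+k-1})\ \ p^*(y_2,\dots,y_T|x_1,\dots,x_{T-1}),\tag{1}$$
where $U_i$ is constant for $i\le0$ and for $i\ge T$. We call $U_i$ *layer* $i$. The reception rate of node $t\in\{2,\dots,T\}$ is
$$R_t=I(U_{t-k},\dots,U_{t-1};Y_t\,|\,U_t,\dots,U_{t+k-1}).\tag{2}$$

## III. TWO-HOP MYOPIC CODING

This section is only an illustration. Take $T=5$ and $k=2$. A message moves down one layer in each block, and node 3 decodes $w_m$ from the two blocks below.

| | block $m$ | block $m+1$ |
|---|---|---|
| layer 1 | $\boxed{\mathbf u_1(w_m)}$ | $\mathbf u_1(w_{m+1})$ |
| layer 2 | $\mathbf u_2(w_{m-1})$ | $\boxed{\mathbf u_2(w_m)}$ |
| layer 3 | $\mathbf u_3(w_{m-2})$ | $\mathbf u_3(w_{m-1})$ |
| layer 4 | $\mathbf u_4(w_{m-3})$ | $\mathbf u_4(w_{m-2})$ |

Node 3 knows every word beneath a box. Per letter, the boxes therefore give it $I(U_1;Y_3|U_2,U_3,U_4)$ and $I(U_2;Y_3|U_3,U_4)$ bits, which add up to $R_3$.

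A wrong candidate $w$ is tested through $\mathbf u_1(w)$ and $\mathbf u_2(w)$. Unless $w$ equals $w_{m-1}$ or $w_{m+1}$, neither word occurs in the table. They are then independent of everything sent or received in the two blocks.

## IV. $k$-HOP MYOPIC CODING

Fix a distribution (1), an integer $B\ge1$, and numbers $R,\gamma$ with $0<R<\gamma<\min_tR_t$. Put
$$M=\lceil2^{nR}\rceil,\qquad \tau=2^{n\gamma}.$$

### A. Codebook Generation and Encoding

1) For each layer $i$ and each $w\in[M]$, independently draw a word $\mathbf u_i(w)$ with i.i.d. letters of law $p(u_i)$.
2) For each $t\le T-1$ and each $(v_1,\dots,v_k)\in[M]^k$, draw $\mathbf x_t(v_1,\dots,v_k)$ by passing $\mathbf u_t(v_1),\dots,\mathbf u_{t+k-1}(v_k)$ letter by letter through $p(x_t|u_t,\dots,u_{t+k-1})$, with fresh randomness.
3) In block $b$, node $t$ sends $\mathbf x_t(w_{b-t+1},\dots,w_{b-t-k+2})$. A relay substitutes its own decisions for the messages.

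When the decisions are right, all inputs in block $b$ are built from one word per layer, namely $\mathbf u_i(w_{b-i+1})$. We say that these words are *used* in block $b$. In particular, layer $j$ carries $w_m$ in block $m+j-1$.

### B. Decoding

Fix a node $t\ge2$ and $m\in\{1,\dots,B\}$. Let $J=\{\max(1,t-k),\dots,t-1\}$. The *window* consists of the blocks $m+j-1$ with $j\in J$. For $j\in J$, put
$$O_j=(Y_t,U_{j+1},\dots,U_{t+k-1}).$$
The independence of the layers and the chain rule give
$$\sum_{j\in J}I(U_j;O_j)=\sum_{j\in J}I(U_j;Y_t\,|\,U_{j+1},\dots,U_{t+k-1})=R_t.\tag{3}$$

In block $m+j-1$, each layer $i>j$ carries the earlier message $w_{m+j-i}$. From its received word and its earlier decisions, node $t$ can therefore form the value $\mathbf o_j$ of $O_j$ in that block. It decides on the smallest $w\in[M]$ that maximizes
$$L(w)=\prod_{j\in J}L_j(w),\qquad L_j(w)=\frac{p(\mathbf u_j(w)\,|\,\mathbf o_j)}{p(\mathbf u_j(w))}.\tag{4}$$
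If $p(\mathbf o_j)=0$, which can occur only after an error, it sets $L_j=1$. This code obeys both rules of Section II.

### C. Probability of Error

Fix the messages. Probabilities are taken over the codebook and the noise.

Consider a *reference run* with the same codebook and noise, in which every encoder and decoder is given the true messages in place of its earlier decisions. Let $E_{t,m}$ be the event that node $t$ decides wrongly on $w_m$ in this run. If no $E_{t,m}$ occurs, the actual run has the same inputs, outputs and decisions, by induction on the block. So the actual error probability is at most $\sum_{t,m}\Pr(E_{t,m})$.

By construction, the reference run has two properties.

**(a)** In any one block, the used words, inputs and outputs form $n$ i.i.d. samples of (1).

**(b)** For any set of blocks, the words $\mathbf u_i(w)$ not used in them are mutually independent, and are jointly independent of the used words, inputs and outputs of those blocks.

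The event $E_{t,m}$ requires that $L(w_m)<\tau$, or that $L(w)\ge\tau$ for some $w\ne w_m$.

*1) The true message.* By (a) and the weak law of large numbers, $\frac1n\log L_j(w_m)\to I(U_j;O_j)$ in probability for each $j\in J$. Adding these limits and using (3) gives $\frac1n\log L(w_m)\to R_t>\gamma$ in probability. Hence $\Pr\{L(w_m)<\tau\}\to0$.

*2) The wrong messages.* Let $w\ne w_m$. The word $\mathbf u_j(w)$ is not used in block $m+j-1$, so (b) gives
$$\mathbb E[L_j(w)\,|\,\mathbf o_j]=\sum_{\mathbf u:\,p(\mathbf u)>0}p(\mathbf u)\,\frac{p(\mathbf u|\mathbf o_j)}{p(\mathbf u)}=1.\tag{5}$$
Call $w$ a *neighbor* if $w=w_{m'}$ for some $m'$ with $0<|m'-m|<k$. There are at most $2k-2$ neighbors.

Suppose $w$ is not a neighbor. During the window, a layer $i\in J$ carries only the messages $w_{m+j-i}$ with $j\in J$, and $|j-i|<k$. So none of the words $\mathbf u_i(w)$, $i\in J$, is used in the window. By (b) and (5), given $(\mathbf o_j)_{j\in J}$, the factors $L_j(w)$ are independent and have mean one. Thus $\mathbb E L(w)=1$, and Markov's inequality gives $\Pr\{L(w)\ge\tau\}\le1/\tau$.

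Suppose $w$ is a neighbor. If $L(w)\ge\tau$, then one of its at most $k$ factors is at least $\tau^{1/k}$. By (5) and Markov's inequality, this has probability at most $k\tau^{-1/k}$.

Altogether,
$$\Pr(E_{t,m})\le\Pr\{L(w_m)<\tau\}+\frac M\tau+\frac{2k^2}{\tau^{1/k}}\longrightarrow0\qquad(n\to\infty).\tag{6}$$
The convergence is uniform in the messages, since by (a) the law of each $L_j(w_m)$ does not depend on them.

There are only $B(T-1)$ events $E_{t,m}$. So the error probability, averaged over messages and codebooks, tends to zero, and for each $n$ some codebook does at least as well as the average. Its rate is at least $RB/(B+T-2)$.

We may take $B$ arbitrarily large, $R$ arbitrarily close to $\min_tR_t$, and any distribution (1). Rate zero is trivially achievable, and the set of achievable rates is closed by definition. We have thus proved the theorem of Ong and Motani.

*Theorem 1:* Let $T\ge2$ and $k\ge1$. On a $T$-node memoryless multiple-relay channel with finite alphabets, $k$-hop myopic coding achieves every rate
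$$R\le\sup\ \min_{t\in\{2,\dots,T\}}I(U_{t-k},\dots,U_{t-1};Y_t\,|\,U_t,\dots,U_{t+k-1}),\tag{7}$$
where the supremum is over the distributions (1) with finite auxiliary alphabets. The same codebook can be used in all blocks.

*Remark:* The versions in [5], [6] also maximize over the order of the relays, which amounts to relabeling them. They further ask that a decoded message be stored for at most $k$ blocks. As written, (4) consults up to $2k-1$ earlier decisions, like the decoder of [1], which consults three when $k=2$.

To meet the storage rule, node $t$ can store each received block as the letterwise conditional law of $(U_i)_{i\in J}$ given $(Y_t,U_t,\dots,U_{t+k-1})$. Computing this law requires only the $k$ messages it has just sent. The numerator in (4) is obtained from it by conditioning on layers $j+1,\dots,t-1$, which requires only $w_{m-1},\dots,w_{m-k+1}$.

## V. ON GAUSSIAN CHANNELS

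The rate (7) is applied in [1] to Gaussian channels, so we now allow all alphabets to be standard Borel spaces. We use two standard facts about such variables [12]. The chain rule still holds, and $I(U;O)$ is the supremum of $I(\phi(U);\psi(O))$ over measurable maps $\phi,\psi$ with finite ranges.

Given $\gamma<\min_tR_t$, identity (3) then provides each node with finite quantizers such that
$$\sum_{j\in J}I(\phi_j(U_j);\psi_j(O_j))>\gamma.\tag{8}$$
The node computes (4) from the quantized letters and their joint law. The encoders are unchanged, and Section IV-C applies with (8) in place of (3).

Now let the inputs be real, and require every word sent by node $i$ to have energy at most $nP_i$, where $P_i>0$. Take a distribution (1) with $\mathbb E X_i^2\le P_i$. Replace each $X_i$ by zero, independently, with probability $\delta>0$. This preserves the form (1) and makes $\mathbb E X_i^2<P_i$. It moves the joint law by at most $(T-1)\delta$ in total variation. Since mutual information on fixed finite alphabets is continuous, (8) still holds for small $\delta$.

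In the actual run, a node whose word exceeds its energy limit sends zeros instead. The reference run is left as it was. By (a) and the weak law, the probability that any of its $(T-1)(B+T-2)$ input words exceeds the limit tends to zero. Adding this event to the events $E_{t,m}$ completes the proof of the following extension.

*Theorem 2:* For every finite $R$, Theorem 1 holds with standard Borel channel and auxiliary alphabets. It also holds for real inputs under power constraints $P_i>0$, with the supremum in (7) restricted to $\mathbb E X_i^2\le P_i$ for all $i$. In particular, it holds for the Gaussian multiple-relay channel.

## VI. CONCLUSION

We have proved the $k$-hop myopic rate with one codebook and one score per candidate message. The chain rule gives the growth rate of the true score, and Markov's inequality controls the wrong scores. Reusing the codebook costs only the last term of (6), which vanishes for every fixed $k$ and imposes no condition on the rate.

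## REFERENCES

[1] L. Ong and M. Motani, "Myopic coding in wireless networks," arXiv:cs/0604099, 2006.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inform. Theory*, vol. 25, no. 5, pp. 572–584, 1979.

[3] A. B. Carleial, "Multiple-access channels with different generalized feedback signals," *IEEE Trans. Inform. Theory*, vol. 28, no. 6, pp. 841–850, 1982.

[4] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, pp. 1348–1358, 2005.

[5] L. Ong and M. Motani, "Myopic coding in multiple relay channels," in *Proc. IEEE Int. Symp. Inform. Theory*, 2005. arXiv:cs/0508076.

[6] L. Ong and M. Motani, "Myopic coding in multiterminal networks," *IEEE Trans. Inform. Theory*, vol. 54, no. 7, 2008. arXiv:0806.4874.

[7] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, pp. 6–25, 1957.

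[8] S. L. Fong and V. Y. F. Tan, "Achievable rates for Gaussian degraded relay channels with non-vanishing error probabilities," arXiv:1604.01566, 2016.

[9] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, no. 2, pp. 41–59, 1996.

[10] L. Wang, Y.-H. Kim, C.-Y. Chen, H. Park and E. Şaşoğlu, "Sliding-window superposition coding: Two-user interference channels," arXiv:1701.02345, 2017.

[11] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inform. Theory*, vol. 42, no. 2, pp. 364–375, 1996.

[12] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*, Holden-Day, 1964, Chapters 2–3.
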